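\documentclass[envcountsect,envcountsame]{svjour3}

\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\smartqed

\title{Quadratically regularized optimal transport with bounded cost in a mesh-independent number of Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quadratically regularized transport in a mesh-independent number of steps}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how many Newton steps are needed to solve the quadratically regularized optimal transport problem. The cost is any measurable function with values in $[0,1]$, the regularization parameter is $\gamma\in(0,1]$, and the marginals have densities between $\delta$ and $1/\delta$ with respect to arbitrary reference probability measures. Dual solutions need not be unique and the dual Hessian may be degenerate.

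We construct a weighted path-following Newton method that runs in function space and computes the optimal plan $\pi_\gamma$ up to an $L^2$-error $\tau$ in at most $C(\delta)\norm{\pi_\gamma}_{L^2}\log^{10}(2/(\gamma\tau))$ steps. Each step inverts one linear operator and solves one linear equation. Thus, up to the logarithmic factor, $O(\gamma^{-1/2})$ steps suffice on every mesh, and $O(\gamma^{-d/(2d+4)})$ steps suffice for the squared distance on a cube in $\RR^d$. The proof uses a renormalized effective resistance whose total mass is controlled by $\norm{\pi_\gamma}_{L^2}^2$ instead of the number of unknowns. We also show that the semismooth Newton method of Lorenz, Manns and Meyer, with a fixed shift and started at zero, is not mesh independent for a certain cost with values in $\{0,1\}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is concerned with the iteration complexity of optimal transport with quadratic regularization. We begin with the problem. Let $\Omega_1,\Omega_2$ be Polish spaces with Borel probability measures $\lambda_1,\lambda_2$, and put $\Omega=\Omega_1\times\Omega_2$ and $\lambda=\lambda_1\otimes\lambda_2$. Given probability densities $\mu_i$ with respect to $\lambda_i$, a cost $c:\Omega\to\RR$ and $\gamma>0$, one looks for the solution $\pi_\gamma\in L^2(\Omega)$ of
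\begin{equation}\label{eq:primal}
\min_{\pi\ge0}\ \scp{c}{\pi}+\tfrac\gamma2\norm{\pi}^2
\quad\text{s.t.}\quad
\int_{\Omega_2}\pi\,\dd\lambda_2=\mu_1,\quad \int_{\Omega_1}\pi\,\dd\lambda_1=\mu_2 .
\end{equation}
Finite sets $\Omega_i$ give the discrete problem of \cite{blondel,essid}, and normalized Lebesgue measures give the continuous problem of Lorenz, Manns and Meyer \cite{lmm}. If the marginals themselves serve as reference measures, then $\mu_i\equiv1$ and one obtains the $\chi^2$-regularization that is the default in \cite{nutz}.

In \cite{lmm} the dual of \eqref{eq:primal} is solved by a semismooth Newton method. The experiments there indicate that the number of steps is insensitive to the mesh size and behaves well for small $\gamma$, and a proof of mesh independence is proposed as a topic for future research. The same paper exhibits the main obstacle. The support of $\pi_\gamma$ may fall apart into pieces, and then dual solutions are not unique and the Hessian is singular (see also \cite{nutz}). The pieces may also be linked by arbitrarily little mass, in which case the Hessian is arbitrarily ill conditioned. The usual mesh independence principle \cite{hu}, which is local and needs invertible derivatives, does not cover these situations.

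Linear convergence of gradient and Gauss--Seidel iterations was proved in \cite{gnr1,gnr2} for continuous costs when one marginal has connected support, among other assumptions. The explicit iteration bounds in \cite{gnr2} for Lipschitz costs on $\RR^d$ grow at least like $\gamma^{-2d-2}$. Newton methods that cope with degeneracy in a fixed finite dimension are developed in \cite{dfl}. Interior point methods need no non-degeneracy, but their complexity bounds depend on the dimension. For linear transport problems with $n$ points, the weighted path following of Lee and Sidford \cite{ls} takes $\sqrt n$ steps up to logarithms. There are also algorithms of almost linear arithmetic cost for discrete flow problems \cite{chen}, and a recent method for linear programs replaces the Newton step by an iteratively solved nonlinear equation \cite{lpmm}. We do not compete with the arithmetic cost of these methods. Our question is how many Newton steps are needed when $n\to\infty$.

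We show that the role of $n$ is taken by $\norm{\pi_\gamma}^2$, which is the very quantity that \eqref{eq:primal} penalizes. Suppose that $0\le c\le1$, $\gamma\le1$ and $\delta\le\mu_i\le1/\delta$. Then a weighted Newton method reaches the accuracy $\tau$ in $L^2(\Omega)$ after
\[
O\Big(\norm{\pi_\gamma}\,\log^{10}\frac{2}{\gamma\tau}\Big)
\]
steps, with a constant that depends only on $\delta$ (Theorem~\ref{thm:main}). This holds for the continuous problem and for all its discretizations alike. No continuity, connectedness, uniqueness or strict complementarity is assumed. Since $\norm{\pi_\gamma}^2\le\delta^{-2}+2/\gamma$, the bound is mesh independent. We are not aware of an earlier bound for general bounded costs that is both independent of the mesh and polylogarithmic in the accuracy.

The frame of our method is due to Lee and Sidford \cite{ls}, in the primal-dual form of van den Brand, Lee, Sidford and Song \cite{blss}. From these works we take three ideas: to weight the complementarity condition by leverage scores, to compute the scores with a slightly reduced exponent, and to combine a supremum norm with a weighted Euclidean norm. However, leverage scores add up to the number of dual unknowns, so they have no limit under mesh refinement. We remove their divergent local part. On finite graphs the same correction appears in the work of von Luxburg, Radl and Hein \cite{lrh} on commute distances. Our main task is to show that the remainder, together with much smaller local terms, still controls the Newton step and depends on the iterate in an almost non-expansive way.

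Section~\ref{sec:problem} collects estimates for a perturbed optimality system, and Section~\ref{sec:algorithm} introduces the weights and the method. The convergence proof is in Section~\ref{sec:analysis}. In Section~\ref{sec:mesh} we derive explicit bounds and show by an example that the method of \cite{lmm} is not mesh independent in this generality.

\paragraph{Notation.}
Let $V$ be the disjoint union of $\Omega_1$ and $\Omega_2$ with the measure $\lambda_1+\lambda_2$. Pairs such as $z=(\alpha,\beta)$ and $\mu=(\mu_1,\mu_2)$ are functions on $V$. We write $(Az)(x,y)=\alpha(x)+\beta(y)$. The \emph{fiber} of $x\in\Omega_1$ is $\{x\}\times\Omega_2$, and that of $y\in\Omega_2$ is $\Omega_1\times\{y\}$. Thus $(A^*f)(v)$ is the integral of $f$ over the fiber of $v\in V$. By $\norm{\cdot}$ and $\scp{\cdot}{\cdot}$ we mean the norm and inner product of $L^2(\Omega)$ or $L^2(V)$, and $\norm{\cdot}_v$ is the $L^2$-norm on the fiber of $v$. Integrals without a specified measure or domain are over $(\Omega,\lambda)$. Functions are identified with multiplication operators, and $u_\pm=\max(\pm u,0)$. The letter $C$ stands for constants that depend only on $\delta$ and may change from line to line.

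\section{The optimality system and its perturbation}
\label{sec:problem}

\subsection{Primal and dual solutions}

The following is assumed throughout.

\begin{assumption}\label{ass}
The cost $c:\Omega\to[0,1]$ is Borel measurable and $0<\gamma\le1$. The marginals are Borel functions with $\int\mu_i\,\dd\lambda_i=1$ and $\delta\le\mu_i\le1/\delta$, $i=1,2$, for some $\delta\in(0,1]$.
\end{assumption}

\begin{remark}
Any bounded cost and any $\gamma>0$ can be brought to this form without changing $\pi_\gamma$: subtract $\inf c$ from $c$, and divide $c$ and $\gamma$ by $\max(\gamma,\sup c-\inf c)$. For the $\chi^2$-regularization we have $\delta=1$, so the marginal measures are then arbitrary.
\end{remark}

The dual problem consists in minimizing
\[
\Phi(z)=\tfrac12\norm{(Az-c)_+}^2-\gamma\scp{\mu}{z}.
\]
We use one result from the literature. Under Assumption~\ref{ass}, problem \eqref{eq:primal} has a unique solution $\pi_\gamma$, and there is $z^*\in L^1(V)$ with
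\begin{equation}\label{eq:opt}
p^*\coloneqq\gamma\pi_\gamma=(Az^*-c)_+\quad\text{a.e.}
\end{equation}
This was shown in \cite{lmm} for Lebesgue measures and in \cite[Theorem 2.2]{nutz} in general. We put $s^*=(Az^*-c)_-$.

\begin{lemma}\label{lem:dual}
One can choose $z^*$ with $|z^*|\le C$. Moreover, for $\gamma\le\gamma'\le1$,
\[
1\le\norm{\pi_{\gamma'}}^2\le\norm{\pi_\gamma}^2\le\delta^{-2}+2/\gamma .
\]
\end{lemma}

\begin{proof}
Shift $z^*$ by a multiple of $(1,-1)$ so that both components have the same mean $\bar z$. Since $Az^*\ge0$ where $\pi_\gamma>0$, we have $\int_V\mu z^*=\int\pi_\gamma Az^*\ge0$. With $\pi^0=\mu_1\otimes\mu_2$ and $s^*=p^*+c-Az^*$ we obtain
\[
\delta^2\int s^*\le\int\pi^0s^*=\int\pi^0(p^*+c)-\int_V\mu z^*\le\delta^{-2}+1 .
\]
Hence $2\bar z=\int Az^*\ge-C$. Integrating $Az^*\le p^*+c$ over a fiber gives $z^*+\bar z\le\delta^{-1}+1$, so $z^*\le C$. On almost every fiber $Az^*$ is positive on a set of positive measure, so $z^*\ge-C$.

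The lower bound for the norm follows from $\int\pi_{\gamma'}=1$. The monotonicity follows by comparing $\pi_\gamma$ and $\pi_{\gamma'}$ in both problems and adding the two inequalities. The upper bound follows by comparing $\pi_\gamma$ with $\pi^0$.\qed
\end{proof}

\subsection{Interior points}

Fix a shift $\eps\in(0,1)$ and write $\gamma_t=\max(\gamma,t)$. A \emph{state} is a tuple $(p,s,z,t)$ with the following properties. We have $t\in[\sqrt\eps,1]$, the functions $p,s:\Omega\to\RR$ and $z:V\to\RR$ are bounded and Borel, $\inf p>0$ and $\inf s>0$, and
\begin{equation}\label{eq:state}
p-s=Az-c,\qquad A^*p+\eps z=\gamma_t\mu
\end{equation}
holds everywhere. The term $\eps z$ corresponds to the regularized dual problem in \cite[Section 2.3]{lmm}. With a state we associate
\begin{equation}\label{eq:derived}
m=ps,\qquad \sigma=\frac{p}{p+s},\qquad
\rho=\frac1{\gamma_t}\Big(\norm p^2+\int m+\eps\norm z^2\Big)^{1/2}.
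\end{equation}
The function $\sigma$ is a smoothed indicator of the active set $\{Az\ge c\}$. Note that $p^2/\sigma=p^2+m$ and
\begin{equation}\label{eq:min}
0\le p-(Az-c)_+=\min(p,s)\le\sqrt m .
\end{equation}

\begin{lemma}\label{lem:state}
Consider a state, and let $p^*=\gamma_t\pi_{\gamma_t}$. Then
\begin{gather}
\norm{p-p^*}^2+\scp{p^*}{s}+\tfrac\eps2\norm z^2\le\int m+C\eps,\label{eq:gap}\\
\int_V\frac1{A^*\sigma+\eps}\le C\rho^2,\qquad \rho^2\ge\tfrac12 .\label{eq:degree}
\end{gather}
\end{lemma}

\begin{proof}
Take $z^*$ and $s^*$ from Lemma~\ref{lem:dual} for the parameter $\gamma_t$. We test the identity $(p-p^*)-(s-s^*)=A(z-z^*)$ with $p-p^*$. Since $A^*(p-p^*)=-\eps z$ and $p^*s^*=0$, this gives
\[
\norm{p-p^*}^2+\scp{p^*}{s}+\scp{p}{s^*}+\eps\scp{z}{z-z^*}=\int m .
\]
Now \eqref{eq:gap} follows from $2\scp{z}{z-z^*}\ge\norm z^2-\norm{z^*}^2$.

The Cauchy--Schwarz inequality on each fiber and \eqref{eq:state} yield
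\[
(\gamma_t\mu)^2\le(A^*\sigma+\eps)\big(A^*(p^2+m)+\eps z^2\big).
\]
Hence $\int_V\mu^2/(A^*\sigma+\eps)\le2\rho^2$. This proves \eqref{eq:degree}, because $\mu\ge\delta$, $\int_V\mu^2\ge2$ and $A^*\sigma+\eps\le2$.\qed
\end{proof}

\section{The algorithm}
\label{sec:algorithm}

\subsection{Renormalized resistances}

A \emph{conductance} is a Borel function $w:\Omega\to(0,1]$ with $\inf w>0$. It defines
\[
D=A^*w+\eps,\qquad H=A^*wA+\eps I=D+K,\qquad S=D^{-1}K .
\]
Here $(Kh)(x)=\int w(x,y)h(y)\,\dd\lambda_2(y)$ for $x\in\Omega_1$, and likewise on $\Omega_2$. The operator $H$ is the shifted Newton operator of \cite{lmm}, with the indicator of the active set replaced by $w$. We have $\eps I\le H\le2D$, and we write $\norm h_H^2=\scp{h}{Hh}$. If the conductance is not $w$, we mark all derived objects by an index or a tilde.

We have $(Sh)(v)=\scp{k_v}{h}$, where $k_x=w(x,\cdot)/D(x)$ on $\Omega_2$ and $k_x=0$ on $\Omega_1$, and $k_y$ is defined symmetrically. Since $\norm{k_v}^2\le1/D(v)\le1/\eps$, the operator $S$ maps $L^2(V)$ continuously to everywhere defined bounded functions. For bounded $f$ we always use the representative of $H^{-1}f$ given by
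\begin{equation}\label{eq:resolvent}
H^{-1}f=D^{-1}f-SH^{-1}f .
\end{equation}
With $k_{xy}=k_x+k_y$ we define the \emph{renormalized resistance}
\begin{equation}\label{eq:r}
r(x,y)=\scp{k_{xy}}{H^{-1}k_{xy}}=\sup\big\{(ASh)(x,y)^2:\ \norm h_H\le1\big\}.
\end{equation}
The ordinary effective resistance has $Ah$ in place of $ASh$, and it is infinite if the measures have no atoms.

Next we introduce operators on $\Omega$. Let $P=\sqrt wAH^{-1}A^*\sqrt w$ and
\[
(E_1f)(x,y)=\frac{\sqrt{w(x,y)}}{D(x)}\,A^*(\sqrt wf)(x),\qquad
(E_2f)(x,y)=\frac{\sqrt{w(x,y)}}{D(y)}\,A^*(\sqrt wf)(y).
\]
The $E_i$ preserve positivity and satisfy $0\le E_i\le I$ on $L^2(\Omega)$. The operator $D^{-1/2}KD^{-1/2}$ is self-adjoint and Hilbert--Schmidt. Hence $L^2(V)$ has an $H$-orthonormal basis $(e_j)$ with $Se_j=\nu_je_j$, and $|\nu_j|\le1$ because $0\le H\le 2D$. We set
\[
q_j=\sqrt w\,ASe_j,\qquad Tf=\sum_j\scp{q_j}{f}\,q_j .
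\]

The first estimate of the next lemma replaces the fact that leverage scores add up to the number of unknowns. Together with \eqref{eq:degree}, it explains why the $L^2$-norm of the plan governs the complexity.

\begin{lemma}\label{lem:trace}
We have $\sum_jq_j^2=wr$ and $\int wr\le\int_V1/D$. Moreover, $0\le T\le P\le I$ on $L^2(\Omega)$, and every bounded $f$ satisfies
\[
|Tf|\le\sqrt{wr}\,\norm f,\qquad |(E_1+E_2-P)f|\le\sqrt{wr}\,\norm f\qquad\text{everywhere.}
\]
\end{lemma}

\begin{proof}
The first identity is Parseval's identity for $H^{-1}k_{xy}$. Since $q_j=\nu_j\sqrt wAe_j$ a.e.\ and $\norm{\sqrt wAe_j}\le1$, we get from $w\le1$ that
\[
\int wr\le\sum_j\nu_j^2=\int\frac{2w^2}{D(x)D(y)}\le\int w\Big(\frac1{D(x)^2}+\frac1{D(y)^2}\Big)\le\int_V\frac1D .
\]
We have $P\le I$ because $A^*wA\le H$. Also,
\[
\scp f{Pf}=\sum_j\scp{f}{\sqrt wAe_j}^2\ge\sum_j\scp f{q_j}^2=\scp f{Tf}.
\]
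The Cauchy--Schwarz inequality now gives $|Tf|^2\le wr\scp f{Tf}\le wr\norm f^2$. Finally, \eqref{eq:resolvent} shows that $(E_1+E_2-P)f=\sqrt wASh$ with $h=H^{-1}A^*\sqrt wf$, and $\norm h_H^2=\scp f{Pf}\le\norm f^2$.\qed
\end{proof}

We also need the derivative of $wr$. It consists of a term that is governed by a contraction and a remainder in which $H^{-1}$ does not occur.

\begin{lemma}\label{lem:derivative}
Let $\varphi$ be a bounded Borel function on $\Omega$, and let a prime denote the derivative along $u\mapsto w\exp(u\varphi)$ at $u=0$. Then
\[
(wr)'=\sum_jq_j\cdot(I-2P+T)(\varphi q_j)+wZ\qquad\text{with}\quad|Z|\le AZ_0 .
\]
Here, with $\bar\varphi=A^*(w|\varphi|)/D$,
\[
Z_0(x)=\frac2{D(x)^2}\int\frac{w(x,y)}{D(y)}\big(|\varphi(x,y)|+\bar\varphi(y)\big)\,\dd\lambda_2(y),
\]
and $Z_0(y)$ is defined symmetrically.
\end{lemma}

\begin{proof}
Fix $(x,y)$. Put $h_0=H^{-1}k_{xy}$, $h_1=Sh_0$ and $f=\varphi\sqrt wAh_1$. Then $A^*\sqrt wf=H'h_1$ and $(Ah_1)(x,y)=r(x,y)$. Expanding $h_0$ in the basis $(e_j)$ gives
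\[
\sum_jq_j(x,y)\,q_j=\sqrt{w(x,y)}\,\sqrt wAh_1
\]
with uniform convergence. Therefore the sum in the lemma, evaluated at $(x,y)$, equals $\sqrt w\,(I-2P+T)f$ at this point. By \eqref{eq:resolvent} this is
\[
w\big[\varphi r-2AD^{-1}H'h_1+2\scp{h_0}{H'h_1}+\scp{h_1}{H'h_1}\big].
\]
On the other hand, $S'h_0=D^{-1}(K'h_0-D'h_1)$, so differentiating \eqref{eq:r} gives
\[
(wr)'=w\big[\varphi r+2AD^{-1}(K'h_0-D'h_1)-\scp{h_0}{H'h_0}\big]
\]
at $(x,y)$. We subtract the two expressions and use $H'=D'+K'$. With $\chi=h_0+h_1=D^{-1}k_{xy}$, the result is
\[
Z(x,y)=2(AD^{-1}K'\chi)(x,y)-\scp{\chi}{H'\chi}.
\]
For $y'\in\Omega_2$ we have $\chi(y')=w(x,y')/(D(x)D(y'))$, and symmetrically on $\Omega_1$. Moreover, $K'$ has the kernel $w\varphi$, and
\[
|\scp\chi{H'\chi}|\le\int w|\varphi|(A\chi)^2\le2\int_V\chi^2D\bar\varphi .
\]
Inserting $\chi$ and using $w^2\le w$ proves the bound.\qed
\end{proof}

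\subsection{A weighted Newton method}

Let $\tau\in(0,1]$ be the desired accuracy. With a small number $a\in(0,\frac12)$ we set
\begin{equation}\label{eq:parameters}
\eps=a^2\gamma^3\tau^2,\qquad L=6\log(1/\eps),\qquad \theta=1-1/L,\qquad \eta=a/L .
\end{equation}
The constants $C$ never depend on $a$. All statements up to the end of Section~\ref{sec:analysis} are made for $a$ below a threshold that depends only on $\delta$. In particular, $C\eta$ and $C\eps$ are as small as we need.

For a conductance $w$, a bounded function $m>0$ and $t>0$ we define
\begin{equation}\label{eq:weight}
\ell=\eta\,\frac{t+A^*\sqrt{wm}}{D},\qquad
W(w,m,t)=t^2b+w\big(\eta^4t^2r+A(\ell^2)\big).
\end{equation}
The function $b$ is fixed once, by requiring $W=m$ at the initial state. We will frequently use that
\begin{equation}\label{eq:ell}
\frac1D\le\frac{\ell}{\eta t},\qquad A^*\sqrt{wm}\le\frac{D\ell}{\eta}.
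\end{equation}
Algorithm~\ref{alg} decreases $t$ and keeps the product $ps$ close to $W(\sigma^\theta,ps,t)$.

\begin{algorithm}
\caption{Weighted Newton method for quadratically regularized optimal transport}\label{alg}
\begin{algorithmic}
\State Initialize: $t=1$, $z=0$, $p=\mu_1\otimes\mu_2$, $s=p+c$, and choose $b$ with $W(\sigma^\theta,ps,1)=ps$
\While{$t>2\sqrt\eps$}
\State Compute $m,\sigma,\rho$ from \eqref{eq:derived} and set
\[
w=\sigma^\theta,\qquad \omega=\log\frac{W(w,m,t)}{m},\qquad t^+=\Big(1-\frac{\eta^9}{\rho}\Big)t .
\]
\State Solve
\[
(A^*\sigma A+\eps I)\Delta z=(\gamma_{t^+}-\gamma_t)\mu-A^*\Big(\frac{m\omega}{p+s}\Big).
\]
\State Set $\Delta p=\sigma A\Delta z+m\omega/(p+s)$ and $\Delta s=\Delta p-A\Delta z$
\State $(p,s,z,t)\gets(p+\Delta p,\ s+\Delta s,\ z+\Delta z,\ t^+)$
\EndWhile
\State Return $z$ and $\pi=\frac1\gamma(Az-c)_+$
\end{algorithmic}
\end{algorithm}

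The update preserves \eqref{eq:state} and satisfies $s\Delta p+p\Delta s=m\omega$. It is therefore a full Newton step for the system formed by \eqref{eq:state} at $t^+$ and $\log(ps)=\log W$, with $W$ frozen. Apart from this linear equation, a step requires the inverse of $H$, from which $r$ is obtained.

From now on, $w$, $W$ and $\omega$ are associated with a state as in the algorithm. We first check that the initialization produces a positive $b$.

\begin{lemma}\label{lem:start}
The initial tuple is a state with $\omega=0$, and $\delta^4/2\le b\le2\delta^{-4}$.
\end{lemma}

\begin{proof}
Only the bound on $b$ needs a proof. Initially $\delta^4\le m\le2\delta^{-4}$ and $w\ge\sigma\ge1/C$. Hence $D\ge1/C$ and $\ell\le C\eta$. Let $h=(\alpha,\beta)$ have means $\bar\alpha,\bar\beta$. Then
\begin{gather*}
(Sh)(x)=\bar\beta-\eps\bar\beta/D(x)+\scp{k_x}{\beta-\bar\beta},\\
\norm{Ah}^2=(\bar\alpha+\bar\beta)^2+\norm{\alpha-\bar\alpha}^2+\norm{\beta-\bar\beta}^2,
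\end{gather*}
and a symmetric formula holds for $(Sh)(y)$. Thus $|ASh|\le C\norm{Ah}+C\eps\norm h\le C\norm h_H$, that is, $r\le C$. Consequently $m-C\eta^2\le b\le m$.\qed
\end{proof}

Our main result reads as follows.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1]$ there are $a>0$ and $C_\delta<\infty$ with the following property. For all data that satisfy Assumption~\ref{ass} and all $\tau\in(0,1]$, Algorithm~\ref{alg} with the parameters \eqref{eq:parameters} is well defined and stops after at most
\[
C_\delta\,\norm{\pi_\gamma}\,\log^{10}\frac2{\gamma\tau}
\]
steps. Its output satisfies $\norm{\pi-\pi_\gamma}\le\tau$ and $\Phi(z)-\min\Phi\le\gamma^2\tau^2$.
\end{theorem}

\section{Convergence analysis}
\label{sec:analysis}

We call a state \emph{balanced} if $\frac12\le W/m\le2$ everywhere. The proof of Theorem~\ref{thm:main} has three parts.
\begin{enumerate}
\item For balanced states, $w$ is comparable to $\sigma$, and $\rho\le C\norm{\pi_\gamma}$ (Lemma~\ref{lem:apriori}).
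\item There is a norm which controls relative errors pointwise and in which both the Newton step and the weight function expand by at most $1+C\eta$ (Lemmas~\ref{lem:reflection} and~\ref{lem:stability}).
\item The exponent $\theta$ turns this into a contraction, so that the iterates stay balanced while $t$ decreases (Proposition~\ref{prop:step}).
\end{enumerate}

\subsection{A priori bounds}

\begin{lemma}\label{lem:apriori}
Every balanced state satisfies
\[
\sigma\le w\le3\sigma,\qquad \int m\le Ct^2\rho^2,\qquad \rho\le C\norm{\pi_\gamma}.
\]
\end{lemma}

\begin{proof}
We start with crude pointwise bounds. By \eqref{eq:r} we have $r\le2/\eps^2$. With $\bar\ell=\sup\ell<\infty$, the inequality $m\le2W$ gives $\sqrt m\le C+\sqrt w\,(C/\eps+2\bar\ell)$. Inserting this into \eqref{eq:weight} and using $D\ge\eps$ yields $\bar\ell\le\eta(C/\eps+2\bar\ell)$. So $\bar\ell\le1/\eps$ and $m\le C/\eps^2$.

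The second equation in \eqref{eq:state} gives $z\le C/\eps$, and hence $p\le C/\eps$ by \eqref{eq:min}. Using \eqref{eq:state} once more, we get $z\ge-C/\eps^2$ and $p+s\le C/\eps^2$. Since $m\ge t^2b/2\ge\eps/C$, it follows that
\[
\sigma\ge\sigma(1-\sigma)=\frac m{(p+s)^2}\ge\frac{\eps^5}C\ge\eps^6=\exp(-L).
\]
Therefore $1\le w/\sigma=\sigma^{-1/L}\le3$.

Next, $(A^*\sqrt{wm})^2\le D\,A^*m$, and so
\[
\int wA(\ell^2)\le\int_VD\ell^2\le2\eta^2t^2\int_V\frac1D+4\eta^2\int m .
\]
We integrate $m\le2W$, use Lemma~\ref{lem:trace}, and absorb the last term. Since $D\ge A^*\sigma+\eps$, estimate \eqref{eq:degree} gives
\begin{equation}\label{eq:mass}
\int m\le Ct^2\Big(1+\eta^2\int_V\frac1D\Big)\le Ct^2(1+\eta^2\rho^2).
\end{equation}
As $\rho^2\ge\frac12$, this proves the second claim. Finally, \eqref{eq:gap}, \eqref{eq:mass}, Lemma~\ref{lem:dual} and $\eps\le t^2\le\gamma_t^2$ imply
\[
\rho^2\le2\norm{\pi_{\gamma_t}}^2+\gamma_t^{-2}\Big(3\int m+C\eps\Big)\le C\norm{\pi_\gamma}^2+C\eta^2\rho^2 .
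\]
The last term can be absorbed.\qed
\end{proof}

\subsection{A norm for points, fibers and the whole space}

For a state and $v\in V$ we define a number $n_v$ and a function $\kappa_v$ on the fiber of $v$ by
\[
n_v=\sqrt{D(v)}\,\ell(v),\qquad
\kappa_v=\Big(1+\frac{\eta^3\sqrt{m/w}}{\ell(v)}\Big)^{-1/2}.
\]
For bounded Borel functions $f$ on $\Omega$ we put
\begin{equation}\label{eq:norm}
\tn f=\max\Big\{\sup_\Omega\frac{|f|}{\sqrt m},\ \ \sup_{v\in V}\frac{\norm{\kappa_vf}_v}{\eta\,n_v},\ \ \frac{\norm f}{\eta^7t}\Big\}.
\end{equation}
The middle term is needed because a single fiber may be a null set, and yet it determines one value of the dual variable. The factor $\kappa_v$ damps those points of the fiber at which the transversal fiber has a very small degree $D$. It spares us a pointwise lower bound on $D$, so that the integral bound \eqref{eq:degree} suffices.

The norm is monotone: $|f|\le g$ implies $\tn f\le\tn g$. From $\kappa_v^2m\le\eta^{-3}\ell(v)\sqrt{wm}$ and \eqref{eq:ell} we obtain
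\begin{equation}\label{eq:crude}
\norm{\kappa_v\sqrt m}_v\le\frac{n_v}{\eta^2},\qquad\text{and hence}\qquad
\tn f\le\max\Big\{\sup_\Omega\frac{|f|}{\eta^3\sqrt m},\ \frac{\norm f}{\eta^7t}\Big\}.
\end{equation}

For the rest of this subsection we fix a balanced state. Then at each $(x,y)$,
\begin{equation}\label{eq:balanced}
\max\big\{\ell(x),\ \ell(y),\ \eta^2t\sqrt r\big\}\le\sqrt{2m/w}.
\end{equation}
A conductance $\tilde w$ is called \emph{comparable} if $\frac13\le\tilde w/w\le3$. By Lemma~\ref{lem:apriori}, $\sigma$ is comparable.

\begin{lemma}\label{lem:comparable}
Every comparable conductance satisfies $\sqrt{\tilde w\tilde r}\le C\eta^{-3}t^{-1}\sqrt m$.
\end{lemma}

\begin{proof}
Let $\norm h_H\le1$ and $x\in\Omega_1$. Then
\[
\tilde D(x)\,(\tilde Sh-Sh)(x)=\int\tilde w\,\big[(h+Sh)(y)-(ASh)(x,y)\big]\,\dd\lambda_2(y)-\eps\,(Sh)(x).
\]
We have $\int_VD(h+Sh)^2=\scp{Hh}{D^{-1}Hh}\le2$ and $|ASh|\le\sqrt r$. Also, $\eps|(Sh)(x)|\le\eps\norm{k_x}\norm h\le1$. Hence
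\[
|(\tilde Sh-Sh)(x)|\le\frac C{D(x)}\Big[\Big(\int\frac{w^2}{D(y)}\,\dd\lambda_2\Big)^{1/2}+\int w\sqrt r\,\dd\lambda_2+1\Big].
\]
By \eqref{eq:ell} and \eqref{eq:balanced},
\[
\frac{w^2}{D(y)}\le\frac{\sqrt{2wm}}{\eta t},\qquad w\sqrt r\le\frac{\sqrt{2wm}}{\eta^2t}.
\]
So the bracket is at most $C\eta^{-2}\big(1+t^{-1}(A^*\sqrt{wm})(x)\big)=C\eta^{-3}t^{-1}D(x)\ell(x)$. The same argument applies on $\Omega_2$, and we conclude that
\[
|A\tilde Sh|\le\sqrt r+C\eta^{-3}t^{-1}A\ell\le C\eta^{-3}t^{-1}\sqrt{m/w}.
\]
Since $H\le3\tilde H$, the claim follows from \eqref{eq:r}.\qed
\end{proof}

We call an operator \emph{admissible} if it is one of
\[
I-2\tilde E_1,\qquad I-2\tilde E_2,\qquad I-2\tilde P+\tilde T,\qquad (2\Theta^2-1)I-2\Theta\tilde P\Theta,
\]
where $\tilde w$ is comparable and $\Theta:\Omega\to[0,1]$ is Borel. The first three describe the derivative of $W$, and the last one describes the Newton step.

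\begin{lemma}\label{lem:reflection}
Let $(U_j)$ be a countable family of admissible operators, and let $f_j$ be Borel functions such that $\sum_jf_j^2$ is bounded. Then
\[
\tn{(\textstyle\sum_j(U_jf_j)^2)^{1/2}}\le(1+C\eta)\,\tn{(\textstyle\sum_jf_j^2)^{1/2}} .
\]
In particular, $\tn{\tilde E_if}\le2\tn f$ for every comparable conductance.
\end{lemma}

\begin{proof}
Consider one admissible operator $U$. By Lemma~\ref{lem:trace} and $0\le\tilde E_i\le I$ we have $-I\le U\le I$, so
\begin{equation}\label{eq:level3}
\norm{Uf}\le\norm f .
\end{equation}
By Lemmas~\ref{lem:trace} and~\ref{lem:comparable} we can write
\[
U=(2\Theta^2-1)I-2\Theta(\iota_1\tilde E_1+\iota_2\tilde E_2)\Theta+Y,\qquad |Yf|\le\frac{C\sqrt m}{\eta^3t}\norm f,
\]
where $\iota_1,\iota_2\in\{0,1\}$, and $\Theta=1$ in the first three cases. On the fiber of $v$, let $g_v=(\tilde w/\tilde D(v))^{1/2}$. Then $\norm{g_v}_v\le1$ and $g_v^2\le9w/D(v)$. On the fiber of $x$, the operator $\tilde E_1$ acts as the rank-one operator $g_x\otimes g_x$, and similarly for $\tilde E_2$. By \eqref{eq:ell},
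\begin{equation}\label{eq:commutator}
\norm{(1-\kappa_v)g_v}_v^2\le\norm{(\kappa_v^{-1}-1)g_v}_v^2\le\norm{(\kappa_v^{-2}-1)^{1/2}g_v}_v^2\le9\eta^2 .
\end{equation}

\emph{Points.} By \eqref{eq:commutator} we have $\norm{\kappa_v^{-1}g_v}_v\le2$, and by \eqref{eq:balanced} we have $g_vn_v\le C\sqrt m$. Thus, at every $(x,y)$,
\begin{equation}\label{eq:level1}
\frac{|Uf|}{\sqrt m}\le\frac{|f|}{\sqrt m}+C\eta\Big(\frac{\norm{\kappa_xf}_x}{\eta n_x}+\frac{\norm{\kappa_yf}_y}{\eta n_y}+\frac{\norm f}{\eta^7t}\Big).
\end{equation}

\emph{Fibers.} Fix $x\in\Omega_1$. The operator $U_x=(2\Theta^2-1)I-2\iota_1(\Theta g_x)\otimes(\Theta g_x)$ on the fiber of $x$ lies between $-I$ and $I$. Conjugation with $\kappa_x$ only changes its rank-one part, and by \eqref{eq:commutator} the change has norm at most $C\eta$. Hence
\[
\norm{\kappa_xU_xf}_x\le(1+C\eta)\norm{\kappa_xf}_x .
\]
For the transversal term we use $|\tilde E_2\Theta f|(x,y)\le g_y(x,y)\norm f_y$. By \eqref{eq:balanced} and two applications of \eqref{eq:ell},
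\[
\kappa_x^2g_y^2\le\frac{\ell(x)}{\eta^3\sqrt{m/w}}\cdot\frac9{D(y)}\le\frac{C\ell(x)}{\eta^3\ell(y)D(y)}\le\frac{C\ell(x)}{\eta^4t}\le\frac{Cn_x^2}{\eta^5t^2}.
\]
Since $\int\norm f_y^2\,\dd\lambda_2(y)=\norm f^2$, this gives $\norm{\kappa_x\tilde E_2\Theta f}_x\le C\eta^{-5/2}t^{-1}n_x\norm f$. Moreover, $\norm{\kappa_xYf}_x\le C\eta^{-5}t^{-1}n_x\norm f$ by \eqref{eq:crude}. The case $v\in\Omega_2$ is symmetric, so for all $v\in V$
\begin{equation}\label{eq:level2}
\frac{\norm{\kappa_vUf}_v}{\eta n_v}\le(1+C\eta)\frac{\norm{\kappa_vf}_v}{\eta n_v}+C\eta\,\frac{\norm f}{\eta^7t}.
\end{equation}

Each seminorm in \eqref{eq:level3}, \eqref{eq:level1} and \eqref{eq:level2} is an $L^2$-norm with respect to some measure. We apply these inequalities to $U_j$ and $f_j$, and take the Euclidean norm in $j$. By the triangle inequality, they remain true with $f$ replaced by $(\sum_jf_j^2)^{1/2}$ and $Uf$ replaced by $(\sum_j(U_jf_j)^2)^{1/2}$. Taking suprema proves the first claim. The second one follows from $2\tilde E_i=I-(I-2\tilde E_i)$.\qed
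\end{proof}

\subsection{Stability of the weights and of the iteration}

In the next lemma it is essential that the leading term has the coefficient one.

\begin{lemma}\label{lem:stability}
Consider a state with $|\omega|\le\eta$. Let $\tn{\sqrt m\varphi}\le2\eta$ and $\tn{\sqrt m\psi}\le2\eta$, and assume $w\exp(\varphi)\le1$. Then $W_1=W(w\exp(\varphi),m\exp(\psi),t)$ satisfies
\[
\tn{\sqrt m\log(W_1/W)}\le\tn{\sqrt m\varphi}+C\eta^2 .
\]
\end{lemma}

\begin{proof}
For $u\in[0,1]$ let $\tilde w=w\exp(u\varphi)$, $\tilde m=m\exp(u\psi)$ and $\tilde W=W(\tilde w,\tilde m,t)$. A prime denotes the derivative in $u$, and the norm remains that of the given state. Since $|\varphi|,|\psi|\le2\eta$, the function $\tilde w$ is a comparable conductance.

Suppose for the moment that $\frac12\le\tilde W/m\le2$. Put $Q_1=\sqrt{\tilde w}\,\tilde\ell(x)$, $Q_2=\sqrt{\tilde w}\,\tilde\ell(y)$ and $Q_{j+2}=\eta^2t\,\tilde q_j$ for $j\ge1$. Then $\tilde W=t^2b+\sum_jQ_j^2$. Differentiating \eqref{eq:weight} gives, for $i=1,2$,
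\[
(Q_i^2)'=Q_i\cdot(I-2\tilde E_i)(\varphi Q_i)+\eta\,Q_i\cdot\tilde E_i\big(\sqrt{\tilde m}\,(\varphi+\psi)\big).
\]
For the term $\eta^4t^2\tilde w\tilde r$ we use Lemma~\ref{lem:derivative} at $\tilde w$. In its remainder we estimate two of the factors $1/\tilde D$ by \eqref{eq:ell} and obtain
\[
\eta^4t^2\,\tilde w\,\tilde Z_0(x)\le2\eta^2\,Q_1\cdot\tilde E_1(I+\tilde E_2)(|\varphi|Q_2).
\]
A symmetric bound holds for $\tilde Z_0(y)$.

Let $U_i=I-2\tilde E_i$ for $i=1,2$, let $U_j=I-2\tilde P+\tilde T$ for $j\ge3$, and put $F=\sqrt m(|\varphi|+|\psi|)$. Since $\sum_jQ_j^2\le\tilde W\le2m$, the Cauchy--Schwarz inequality in $j$ yields
\[
\frac{|\tilde W'|}{\tilde W^{1/2}}\le\Big(\sum_j\big(U_j(\varphi Q_j)\big)^2\Big)^{1/2}+C\eta\,(\tilde E_1+\tilde E_2+\tilde E_1\tilde E_2+\tilde E_2\tilde E_1)F .
\]
By Lemma~\ref{lem:reflection} and $\tn F\le4\eta$,
\begin{equation}\label{eq:speed}
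\tn{\tilde W^{1/2}(\log\tilde W)'}\le(1+C\eta)\tn{\tilde W^{1/2}\varphi}+C\eta^2 .
\end{equation}

In particular, $|(\log\tilde W)'|\le C\eta$ as long as $\frac12\le\tilde W/m\le2$. At $u=0$ we have $|\log(\tilde W/m)|\le\eta$, and $\tilde W$ is continuous in $u$ with respect to the supremum norm. Hence $|\log(\tilde W/m)|\le C\eta<\log2$ for all $u\in[0,1]$. We may therefore replace $\tilde W^{1/2}$ by $\sqrt m$ on both sides of \eqref{eq:speed} at the price of a factor $1+C\eta$. This gives
\[
\tn{\sqrt m(\log\tilde W)'}\le\tn{\sqrt m\varphi}+C\eta^2,
\]
and integration over $u$ proves the claim.\qed
\end{proof}

We call a state \emph{centered} if $\tn{\sqrt m\,\omega}\le\eta$ in its own norm. A centered state satisfies $|\omega|\le\eta$, so it is balanced.

\begin{proposition}\label{prop:step}
A step of Algorithm~\ref{alg} maps a centered state with $t>2\sqrt\eps$ to a centered state.
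\end{proposition}

\begin{proof}
Quantities after the step carry a superscript $+$, and $\tn\cdot$ is the norm of the old state. Put $\xi=\Delta p/p$, $\zeta=\Delta s/s$ and $\Theta=\sqrt{1-\sigma}$. The update formulas give
\[
\xi+\zeta=\omega,\qquad \xi-\zeta=(1-2\sigma)\omega+\frac{2A\Delta z}{p+s}.
\]
We insert $\Delta z$ and use $\sqrt m/(p+s)=\Theta\sqrt\sigma$. With $h=(\gamma_{t^+}-\gamma_t)H_\sigma^{-1}\mu$, this yields
\begin{equation}\label{eq:newton}
\sqrt m(\xi-\zeta)=\big[(2\Theta^2-1)I-2\Theta P_\sigma\Theta\big](\sqrt m\,\omega)+2\Theta\sqrt\sigma Ah .
\end{equation}

We first estimate $h$. By \eqref{eq:state} and $p^2/\sigma=p^2+m$, every $f\in L^2(V)$ satisfies
\[
\scp\mu f=\gamma_t^{-1}\big(\scp p{Af}+\eps\scp zf\big)\le\rho\,\norm f_{H_\sigma}.
\]
Since $|\gamma_{t^+}-\gamma_t|\le\eta^9t/\rho$, it follows that $\norm{\sqrt\sigma Ah}\le\norm h_{H_\sigma}\le\eta^9t$. By \eqref{eq:resolvent} and \eqref{eq:ell} we have $|h+S_\sigma h|\le C\eta^9t/D\le C\eta^8\ell$. Together with \eqref{eq:balanced} and Lemma~\ref{lem:comparable} this gives
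\[
\sqrt\sigma|Ah|\le C\eta^8\sqrt w\,A\ell+\sqrt{\sigma r_\sigma}\,\eta^9t\le C\eta^6\sqrt m .
\]
Hence $\tn{\sqrt\sigma Ah}\le C\eta^2$ by \eqref{eq:crude}.

The operator in \eqref{eq:newton} is admissible. Lemma~\ref{lem:reflection} therefore shows that
\[
\tn{\sqrt m(\xi-\zeta)}\le\eta+C\eta^2,\qquad \tn{\sqrt m\,\xi}\le2\eta,\qquad\tn{\sqrt m\,\zeta}\le2\eta .
\]
In particular, $|\xi|,|\zeta|\le2\eta$. Since also $t^+\ge t/2\ge\sqrt\eps$, the new tuple is a state. Moreover, $\tn{\sqrt m(\xi^2+\zeta^2)}\le8\eta^2$.

Let $\psi=\log(m^+/m)$ and $\varphi=\log(w^+/w)$. Since $\log\sigma$ is a $1$-Lipschitz function of $\log(p/s)$, we have
\[
|\psi-\omega|\le\xi^2+\zeta^2,\qquad|\varphi|\le\theta\big(|\xi-\zeta|+\xi^2+\zeta^2\big).
\]
Thus $\tn{\sqrt m(\psi-\omega)}\le8\eta^2$ and $\tn{\sqrt m\varphi}\le\theta\eta+C\eta^2$. With $W_1=W(w^+,m^+,t)$ we split
\[
\omega^+=\log\frac{W^+}{W_1}+\log\frac{W_1}W+(\omega-\psi).
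\]
By \eqref{eq:weight} we have $(t^+/t)^2\le W^+/W_1\le1$, so the first term is at most $4\eta^9/\rho$ in absolute value. Furthermore, $\tn{\sqrt m}\le C\eta^{-7}\rho$ by \eqref{eq:crude} and Lemma~\ref{lem:apriori}. The second term is covered by Lemma~\ref{lem:stability}. Altogether,
\[
\tn{\sqrt m\,\omega^+}\le\theta\eta+C\eta^2 .
\]

It remains to pass to the new norm. The logarithms of $w$, $m$ and $t$ change by at most $C\eta$ everywhere, and hence so do those of $D$, $\ell$, $n_v$ and $\kappa_v$. The norm of $\sqrt{m^+}\,\omega^+$ at the new state is therefore at most
\[
(1+C\eta)(\theta\eta+C\eta^2)\le\eta\Big(1-\frac1L+\frac{Ca}L\Big)\le\eta .
\]
This is the claim.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:start} and Proposition~\ref{prop:step}, all iterates are centered states. By Lemma~\ref{lem:apriori}, each step lowers $\log t$ by at least $\eta^9/(C\norm{\pi_\gamma})$. Since $\log t$ stays in $[-L,0]$, the number of steps is at most
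\[
CL\eta^{-9}\norm{\pi_\gamma}=Ca^{-9}L^{10}\norm{\pi_\gamma}.
\]
This has the stated form, because $a$ depends only on $\delta$.

At termination $t\le2\sqrt\eps\le\gamma$, so $\gamma_t=\gamma$. Lemmas~\ref{lem:apriori} and~\ref{lem:dual} give
\[
\int m+C\eps\le C\eps\norm{\pi_\gamma}^2\le Ca^2\gamma^2\tau^2 .
\]
By \eqref{eq:min} and \eqref{eq:gap}, we obtain $\norm{\pi-\pi_\gamma}\le Ca\tau\le\tau$. Finally, \eqref{eq:opt} and $A^*p^*=\gamma\mu$ imply, for every $z\in L^2(V)$,
\[
\Phi(z)-\Phi(z^*)=\tfrac12\norm{(Az-c)_+-p^*}^2+\scp{p^*}{(Az-c)_-}.
\]
So $z^*$ minimizes $\Phi$. For the output we have $(Az-c)_-\le s$, and by \eqref{eq:gap} the right-hand side is at most $Ca^2\gamma^2\tau^2\le\gamma^2\tau^2$.\qed
\end{proof}

\section{Mesh independence}
\label{sec:mesh}

\subsection{Bounds that hold on every mesh}

The piecewise constant discretization in \cite[Appendix A]{lmm} replaces $c$ and $\mu_i$ by their averages over cells. The result is problem \eqref{eq:primal} on the finite sets of cells, and it satisfies Assumption~\ref{ass} with the same $\delta$ and $\gamma$. Thus Theorem~\ref{thm:main} applies with the same constant on all meshes, whether uniform or not. It remains to estimate $\norm{\pi_\gamma}$. We do this by a block approximation, in the spirit of \cite{en}.

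\begin{corollary}\label{cor:rates}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} needs $O\big(R\log^{10}(2/(\gamma\tau))\big)$ steps, where $R$ can be chosen as follows.
\begin{enumerate}
\item $R=\gamma^{-1/2}$ in all cases.
\item $R=\sqrt n$ if $\Omega_1$ has $n$ points.
\item $R=\gamma^{-d/(2d+2)}$ if $c(\cdot,y)$ is $1$-Lipschitz for all $y$ and, for every $h\in(0,1]$, the space $\Omega_1$ has a Borel partition into at most $C_1h^{-d}$ sets of diameter at most $h$.
\item $R=\gamma^{-d/(2d+4)}$ if $\Omega_1,\Omega_2\subset[0,1]^d$ and $c(x,y)=|x-y|^2/d$.
\end{enumerate}
The implied constants depend only on $\delta$ and, where they occur, on $d$ and $C_1$. In particular, they do not depend on $\lambda_1$ and $\lambda_2$.
\end{corollary}

\begin{proof}
The first case follows from Lemma~\ref{lem:dual}. For the others, take a Borel partition $B_1,\dots,B_n$ of $\Omega$. Let $M_k$ be the mass and $f_k,g_k$ the marginal densities of $\pi_\gamma$ restricted to $B_k$. Then
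\[
\hat\pi=\sum_{k:\,M_k>0}\frac{f_k\otimes g_k}{M_k}
\]
is feasible for \eqref{eq:primal}. It is the kernel of an operator of rank at most $n$, whose norm is at most $1/\delta$ by the Schur test. Hence $\norm{\hat\pi}^2\le n/\delta^2$, and optimality of $\pi_\gamma$ gives
\[
\norm{\pi_\gamma}^2\le\frac n{\delta^2}+\frac2\gamma\scp c{\hat\pi-\pi_\gamma}.
\]

In the second case we use the fibers of the $n$ points, so that $\hat\pi=\pi_\gamma$. In the third case we use $B_k=X_k\times\Omega_2$ with sets $X_k$ of diameter at most $h$. Then $\scp c{\hat\pi-\pi_\gamma}\le2h$, and we choose $h=\gamma^{1/(d+1)}$.

In the last case we partition $\Omega$ according to the cube of side $h$ that contains $x+y$, so that $n\le(3/h)^d$. With covariance and variance taken under the normalized restriction of $\pi_\gamma$ to $B_k$,
\[
\scp c{\hat\pi-\pi_\gamma}=\frac2d\sum_kM_k\operatorname{tr}\operatorname{Cov}_k(x,y)\le\frac1{2d}\sum_kM_k\operatorname{Var}_k(x+y)\le h^2 .
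\]
We choose $h=\gamma^{1/(d+2)}$.\qed
\end{proof}

For the squared distance on an interval, which is the cost in the mesh refinement experiment of \cite{lmm}, the corollary gives $R=\gamma^{-1/6}$.

\subsection{A counterexample for the semismooth Newton method}

We finally show that some modification of the method of \cite{lmm} is necessary at this level of generality. Let $\Omega_1=\Omega_2=[0,1]$ with the Lebesgue measure, $\mu_1=\mu_2\equiv1$ and $\gamma=1$. Let $c_N$ consist of the averages of $c$ on the uniform $N\times N$ grid, and let $\Phi$ be the dual objective for $c_N$. In our notation, \cite[Algorithm 2]{lmm} with a shift $\eps_0>0$ reads
\begin{equation}\label{eq:ssn}
\Big(A^*\sigma^kA+\frac{\eps_0}NI\Big)\Delta z^k=\mu-A^*(Az^k-c_N)_+,\qquad z^{k+1}=z^k+t_k\Delta z^k .
\end{equation}
Here $\sigma^k$ is the indicator of $\{Az^k\ge c_N\}$, and the factor $1/N$ comes from writing sums as integrals. The step sizes in \cite{lmm} come from an Armijo rule. We only use that $t_k\ge0$ and $\Phi(z^{k+1})\le\Phi(z^k)$.

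\begin{proposition}\label{prop:ssn}
There is a Borel cost $c:[0,1]^2\to\{0,1\}$ with the following property. Fix $\eps_0>0$, and let $N=2^n$ with $n$ sufficiently large. If $z^0=0$ and the step sizes are as above, then for all $k\le n/(5\log_2n)$ the first marginal of $(Az^k-c_N)_+$ is at most $\frac18$ on $[0,\frac12)$.
\end{proposition}

The prescribed marginal equals one. So the number of steps that are needed to reach even a fixed, coarse tolerance is unbounded under mesh refinement.

\begin{proof}
Divide $[0,1)$ from left to right into intervals $I_1,I_2,\dots$ with $|I_j|=\frac124^{-i}$ for $2^i\le j<2^{i+1}$. These are dyadic intervals, $I_1=[0,\frac12)$, and $|I_j|\ge1/(2j^2)$. For $x\in I_j$, put $c(x,y)=0$ if the first $j+2$ binary digits of $y$ agree with those of the relative position of $x$ in $I_j$. Otherwise put $c(x,y)=1$.

Consider the map that flips one digit of $y$ and the same digit of the relative position of $x$. Up to null sets, it preserves the measure, the cost and the grid. The solution of the linear system in \eqref{eq:ssn} is unique, so all iterates $z=(\alpha,\beta)$ and all directions are invariant under these maps. Hence $\beta$ is constant, and $u=\alpha+\beta$ takes a constant value $u_j$ on $I_j$. From $c_N\le1$ we get
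\[
0\ge\Phi(z)\ge\int_0^1\tfrac12(u-1)_+^2-u\,\dd x\ge\int_0^1\tfrac14u_+^2-4\,\dd x .
\]
Thus every iterate satisfies $\norm{u_+}\le4$, and so $u_j\le6j$.

Put $\eps_N=\eps_0/N$ and
\[
\bar\sigma(x)=\int_0^1\sigma^k\,\dd y,\qquad g(x)=1-\int_0^1(u-c_N)_+\,\dd y,\qquad \vartheta=\frac{\eps_N}{\bar\sigma+\eps_N}.
\]
Testing \eqref{eq:ssn} with $(1,-1)$ gives $\int_0^1\Delta u\,\dd x=2\Delta\beta$. With $B=\eps_N\Delta\beta$, the first block of \eqref{eq:ssn} then yields
\[
(\bar\sigma+\eps_N)\Delta u=g+B,\qquad B=\frac{\int_0^1\vartheta g\,\dd x}{2-\int_0^1\vartheta\,\dd x}.
\]
We have $1-u_+\le g\le1$. Where $g<0$ we have $u>1$, hence $\bar\sigma=1$ and $\vartheta\le\eps_N$. Therefore $-4\eps_N\le B\le1$.

Let $J=\lfloor n/2\rfloor$. For large $n$ we have $\eps_N\le2^{-J-2}\le\frac1{16}$, and $c_N=c$ on $I_j\times[0,1)$ for all $j\le J$. If $j\le J$ and $0\le u_j<1$, then $\bar\sigma=2^{-j-2}$ and $\frac78\le g\le1$ on $I_j$. Consequently
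\[
2^j\le\Delta u_j\le2^{j+3}.
\]

Suppose now that $j\le J$ and $0\le u_i<1$ for all $i\le j$. The next iterate also obeys $u_j\le6J$, so $t_k\le6J\,2^{-j}$. With $G=\lceil\log_2(96J^2)\rceil$, we get $0\le t_k\Delta u_i\le1/(2J)$ for all $i\le j-G$. By induction, the $k$-th iterate satisfies
\[
0\le u_i\le\frac k{2J}\qquad\text{for } 1\le i\le J-kG .
\]
As long as $k<J/G$, this applies to $i=1$ and shows that $g\ge\frac78$ on $I_1$. Finally, $J/G>n/(5\log_2n)$ for large $n$.\qed
\end{proof}

The example uses a discontinuous cost, so it does not contradict the experiments in \cite{lmm}, which use smooth data.

\section{Conclusion}
\label{sec:conclusion}

For bounded costs and marginal densities that are bounded above and away from zero, quadratically regularized optimal transport can be solved to high accuracy in a number of Newton steps that does not depend on the mesh. Up to logarithms, this number is at most the $L^2$-norm of the optimal plan. The reason is that the averaging operator of the smoothed active set is Hilbert--Schmidt, with a norm that is controlled by the norm of the plan. This limits the number of directions in which the Hessian can degenerate.

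The result is a bound on the number of steps in exact arithmetic, and we have not tested the method numerically. The exponent $10$ and the constants have not been optimized, and we do not prove a matching lower bound. On an $M\times N$ grid, a step costs $O((M+N)^3)$ operations with dense linear algebra, so the sparsity of the semismooth Newton matrix is lost. It would be interesting to know whether sparse or randomized approximations of $r$ can be used without bringing the mesh size back into the number of steps.

\end{document}
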